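# Maximum likelihood with missing covariates in high dimensions: Existence, inflation, and a probit threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the observed-data maximum likelihood estimate (MLE) exists in the model of Verchand and Montanari (2024): logistic regression with $n/p\to\delta$, signal strength $R$, and Gaussian covariates whose entries are each observed with probability $\alpha$. With complete data the only obstruction is linear separation, and the critical signal strength is of order $\delta$. With missing data we find a second obstruction, which arrives much earlier. For every $\alpha<1$ and all sufficiently large $\delta$, we prove a sharp transition at an explicit value $R_\star\sim c(\alpha)\sqrt\delta$. It occurs when the *probit* fit to the single-imputed data reaches norm $(1-\alpha)^{-1/2}$. Below the transition, the norm of the MLE is inflated by approximately $(1-R^2/R_\star^2)^{-1/2}$. For the probit link we prove that the same criterion is sharp for all $\delta$. For the logistic link we show that some restriction on $\delta$ is necessary. All results concern global optimization of the exact, non-concave likelihood.

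## 1 Introduction

When the covariate distribution is known, the classical treatment of missing covariates is to integrate them out and maximize the resulting likelihood. This estimate is the target of the EM algorithm and its stochastic variants (Ibrahim, 1990; Jiang et al., 2020). It is also a standard starting point for multiple imputation (Wang and Robins, 1998).

Verchand and Montanari (2024) set the MLE aside because it is hard to compute in high dimensions, and they develop an exact theory of imputation instead. We ask a question that precedes computation: *does the likelihood have a maximizer at all?* Missing entries make the classes harder to separate, so one might expect them to help. We show that they can destroy the MLE when neither the complete nor the imputed data are separable.

### 1.1 Problem set-up

Let $x_1,\dots,x_n$ be i.i.d. $\mathsf N(0,I_p)$ and let $y_i=\operatorname{sign}(\langle x_i,\theta_0\rangle+\xi_i)$. The $\xi_i$ are independent copies of a variable $\xi$ that is either standard logistic (the *logistic model*) or standard normal (the *probit model*). Write $\tau^2=\operatorname{Var}\xi$.

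The mask $M\in\{0,1\}^{n\times p}$ has rows $m_i$ and i.i.d. Bernoulli$(\alpha)$ entries, independent of everything else. We observe the labels, the mask, and the single-imputed covariates $z_i=m_i\odot x_i$. The negative observed-data log-likelihood is

$$
L_n(\theta)=-\frac1n\sum_{i=1}^n\log \mathbb P_{\xi,G}\Big\{\xi+\|(1-m_i)\odot\theta\|\,G\le y_i\langle z_i,\theta\rangle\Big\},\qquad G\sim\mathsf N(0,1).
$$

We say that *the MLE exists* if $L_n$ attains its infimum on $\mathbb R^p$.

**Assumption 1.** The parameters $\alpha\in(0,1)$, $\delta>0$ and $R\ge0$ are fixed, and $n/p\to\delta$. Moreover $\theta_0=Ru_0$, where $\|u_0\|=1$ and $\|u_0\|_\infty\le p^{-c}$ for some $c>0$.

This assumption is in force throughout. After rescaling, its last condition follows from the spread condition of Verchand and Montanari.

### 1.2 A motivating example

Suppose that every row were missing exactly a fraction $1-\alpha$ of $\|\theta\|^2$. This gives the error-in-variables likelihood of Verchand and Montanari (2024, §3.1.2). As $\theta$ tends to infinity along a unit vector $u$, the probability of a label tends to
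$$
\Phi\big(y\langle z,u\rangle/\sqrt{1-\alpha}\big).
$$
Thus infinite coefficients give a probit model of *finite* slope. Overfitting inflates fitted slopes. Once the imputed data call for a probit slope above $(1-\alpha)^{-1/2}$, the likelihood should favor infinity.

Two difficulties separate this heuristic from a theorem. First, the missing variance depends on the row. The optimizer can exploit this by concentrating $\theta$ on a few coordinates, where Gaussian universality fails. Second, in the logistic model the shape of the link changes with $\|\theta\|$. The second effect can reverse the prediction (Proposition 1).

### 1.3 Contributions and paper outline

**A new phase transition.** For large $\delta$ we locate the exact threshold $R_\star$ in the logistic model and describe the inflation of the MLE below it (Theorem 1). Existence requires $n\gtrsim R^2p$ at any fixed missing rate, compared with $n\gtrsim Rp$ for complete data.

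**The probit phase diagram.** For the probit model we obtain the sharp criterion, and the limiting norm and angle of the MLE, without restrictions on $(\alpha,\delta,R)$ (Theorem 2).

**Control of all directions.** We constrain the joint empirical law of the margins and missing variances simultaneously over all directions, including concentrated ones (Proposition 2).

Section 2 states the results, Section 3 gives the main proofs, and Section 4 discusses what remains open. Supporting proofs are in the appendices.

### 1.4 Related work

**Existence of the MLE.** With complete data, existence is equivalent to non-separation (Albert and Anderson, 1984). Cover (1965) found the transition for $R=0$, and Candès and Sur (2020) found it for general $R$. Sur and Candès (2019) quantified the inflation of the MLE. Chardon et al. (2024) showed that the critical sample size has order $Rp$ for large $R$. Tang and Ye (2020) and Koriyama and Bellec (2025) treat further convex models. In these works, nonexistence comes from a direction along which no term of the loss increases. In our setting there need be no such direction.

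**Missing data and measurement error.** The cap on the slope is familiar from fixed-dimensional probit models with measurement error (Carroll et al., 1984; Burr, 1988). Shklyar (2012) studies consistency in the logistic Berkson model with one regressor. Ray Choudhury et al. (2026) avoid the likelihood by using estimating equations. We know of no earlier existence threshold for the likelihood $L_n$.

**Gaussian comparison.** Proposition 2 extends the Wasserstein outer bound of Montanari and Zhou (2022) to masked designs. Its comparison process has row-dependent norms, an idea used by van Handel (2017) for spectral norms. Our variational problem over $L^2$ follows Montanari et al. (2019). Recent results for non-convex risks (Vilucchio et al., 2025; Montanari and Saeed, 2026) treat losses that depend on finitely many linear projections. Each term of $L_n$ also depends on its own quadratic form.

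### 1.5 Notation

We write $\phi,\Phi$ for the standard normal density and distribution function, $t_\pm=\max(\pm t,0)$, and
$$
\kappa=\sqrt{\alpha/(1-\alpha)},\qquad \ell=-\log\Phi,\qquad h=\phi/\Phi=-\ell',\qquad \rho(t)=\log(1+e^t).
$$
Recall that $h'(t)=-h(t)(h(t)+t)$, that $0<\ell''<1$, and that $t_-\le h(t)\le1+t_-$. The symbol $\widehat{\mathbb E}$ denotes the average over $i\le n$. Unmarked norms are Euclidean or operator norms. "With high probability" means with probability tending to one.

## 2 Main results

We first make the boundary at infinity visible. Let $A$ have rows $y_iz_i/\sqrt{1-\alpha}$, and set
$$
t_i(u)=(Au)_i,\qquad v_i(u)=\frac{\|(1-m_i)\odot u\|^2}{1-\alpha},\qquad F(t,v,\varepsilon)=\mathbb P\{\sqrt v\,G+\sqrt\varepsilon\,\xi/\tau\le t\}.
$$
Put $f=-\log F$. Then
$$
L_n(\theta)=L_n(u,\varepsilon):=\widehat{\mathbb E}f(t_i(u),v_i(u),\varepsilon),\qquad u=\frac{\theta}{\|\theta\|},\quad \varepsilon=\frac{\tau^2}{(1-\alpha)\|\theta\|^2}.
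$$
Infinity corresponds to $\varepsilon=0$. The origin corresponds to $\varepsilon=\infty$, where $f=\log2$. We write $\varepsilon_0=\tau^2/((1-\alpha)R^2)$ for the true value.

### 2.1 The probit fit to single-imputed data

The ordinary probit loss of the imputed data, at coefficient vector $w/\sqrt{1-\alpha}$, is $P_n(w)=\widehat{\mathbb E}\,\ell(t_i(w))$. Its asymptotics are governed by the following function.

**Definition 1 (Asymptotic loss).** Let $S$ have density $2\phi(s)F(\kappa s,1,\varepsilon_0)$, and let $H\sim\mathsf N(0,1)$ be independent of $S$. For $a\in\mathbb R$ and $b\ge0$, call $D=D(S,H)$ *admissible* if $\mathbb ED^2\le b^2/\delta$. Define
$$
B(a,b)=\min_{D\text{ admissible}}\mathbb E\,\ell\big(\kappa(aS+bH+D)\big),\qquad P(r)=\min_{a^2+b^2\le r^2,\ b\ge0}B(a,b).
$$
Let $N=N(\alpha,\delta,R)$ be the norm of the minimizer $(a_\star,b_\star)$ of $B$, with $N=\infty$ if there is none.

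We will see that $N$ is the limiting norm of the minimizer of $P_n$. The next lemma is proved in Appendix A. It uses the constant
$$
I_\alpha=\mathbb E\,\frac{\phi(\kappa G)^2}{\Phi(\kappa G)\Phi(-\kappa G)}.
$$

**Lemma 1.**

(a) $B$ is continuous and strictly convex. For $r>0$, the minimizer $(a_r,b_r)$ defining $P(r)$ has $b_r>0$ and norm $r\wedge N$. In particular, $P(r)<\log2$.

(b) Suppose that $a\in\mathbb R$ and $b,\chi>0$ satisfy
$$
\mathbb E[Sh(U)]=0,\qquad \delta\chi^2\,\mathbb E h(U)^2=\kappa^2b^2,\qquad \delta\,\mathbb E\frac{\chi\ell''(U)}{1+\chi\ell''(U)}=1,\tag{1}
$$
where $U$ solves $U=\kappa(aS+bH)+\chi h(U)$. Then $(a,b)=(a_\star,b_\star)$.

(c) For fixed $\alpha$, $N^2$ extends to a $C^1$ function of $(1/\delta,\varepsilon_0)$ near the origin, and
$$
N^2=1+\frac1{\alpha I_\alpha\delta}-\varepsilon_0+o(\delta^{-1}+\varepsilon_0).
$$

By part (c), for large $\delta$ the equation $N(\alpha,\delta,R)=1$ has a largest root $R_\star=R_\star(\alpha,\delta)$. It satisfies
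$$
R_\star^2=(1+o(1))\,\tau^2\,\frac{\alpha}{1-\alpha}\,I_\alpha\,\delta\qquad\text{as }\delta\to\infty.\tag{2}
$$

### 2.2 Existence of the maximum likelihood estimate

**Theorem 1 (Logistic model).** For every $\alpha\in(0,1)$ and $\eta>0$ there is a $\delta_0$ such that the following hold for all $\delta\ge\delta_0$ and $R\ge0$.

(a) If $R>R_\star$, then with high probability the MLE does not exist.

(b) If $R<R_\star$, then with high probability the MLE exists, and every MLE $\widehat\theta$ satisfies
$$
\Big|\,\|\widehat\theta\|\sqrt{1-R^2/R_\star^2}-R\,\Big|\le\eta(1+R).
$$

The threshold is exact at each fixed $\delta\ge\delta_0$. The tolerance $\eta$ enters only the formula for the norm.

By Chardon et al. (2024), the complete-data MLE exists for $R<c\delta$. By Lemma 1(c) and Lemma 4 below, the imputed data are not separable for any $R>R_\star$. Hence, throughout the range $R_\star<R<c\delta$, logistic regression has a solution on both the complete and the imputed data, while the correctly specified observed-data likelihood has no maximizer.

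For the probit link, no restriction on $\delta$ is needed.

**Theorem 2 (Probit model).** The following hold for all $\alpha\in(0,1)$, $\delta>0$ and $R\ge0$.

(a) If $N>1$, then with high probability the MLE does not exist.

(b) If $N<1$, then with high probability it exists, and every MLE satisfies
$$
\|\widehat\theta\|^2\xrightarrow{P}\frac{N^2}{(1-\alpha)(1-N^2)},\qquad \frac{\langle\widehat\theta,u_0\rangle}{\|\widehat\theta\|}\xrightarrow{P}\frac{a_\star}{N}.
$$

In this model, $\kappa N$ depends only on $\delta$ and the attenuated slope $\kappa/\sqrt{1+\varepsilon_0}$. With these two quantities fixed, the excluded case $N=1$ occurs for at most one value of $\alpha$.

Theorem 2(a) is false for the logistic link, as we prove in Appendix C.

**Proposition 1.** In the logistic model with $R=0$ and $\delta=2$, we have $N=\infty$. Nevertheless, for all $\alpha$ sufficiently close to one, the MLE exists with high probability.

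### 2.3 Margins and missing variances along all directions

**Definition 2 (Feasible laws).** Let $\mathcal F$ be the set of pairs $(a,\operatorname{Law}(T,V))$ that can be written as
$$
T=\kappa(aS+\Gamma H+D),\qquad \alpha(a^2+\Gamma^2)+(1-\alpha)V=1,
$$
where $V$ is independent of $(S,H)$, $\mathbb EV=1$, and for some constant $b\ge0$,
$$
\mathbb ED^2\le b^2/\delta,\qquad \Gamma\ge b,\qquad V\ge a^2+b^2\quad\text{almost surely}.
$$
Here $D$ may depend on all the other variables.

Note that $\Gamma$ is a function of $V$ and that $\mathbb E\Gamma^2=1-a^2$, so $a^2+b^2\le1$. The variable $D$ represents overfitting. A direction concentrated on a few coordinates makes $V$ random, but it reduces the budget $b$ for overfitting.

We metrize laws by the bounded Lipschitz distance. By tightness and Fatou's lemma, $\mathcal F$ is compact.

**Proposition 2.** Let $\mu_n(u)$ be the empirical law of $(t_i(u),v_i(u))_{i\le n}$. In both models,
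$$
\sup_{\|u\|=1}\operatorname{dist}\big((\langle u,u_0\rangle,\mu_n(u)),\,\mathcal F\big)\xrightarrow{P}0.
$$

## 3 Proofs

### 3.1 Preliminaries

It suffices to prove each assertion along a further subsequence of an arbitrary subsequence. We may therefore assume that statements already proved in probability hold almost surely, and argue pathwise. A *near-minimizer* is a sequence whose objective value is within $o(1)$ of the infimum.

Put $\overline M=M-\alpha\mathbf 1\mathbf 1^\top$. With high probability, $\|A\|\vee\|\overline M\|\le C\sqrt n$ (Vershynin, 2018, Theorem 4.4.5). Thus, for all vectors $d,d'$,
$$
\widehat{\mathbb E}\big(\langle m_i\odot d,d'\rangle-\alpha\langle d,d'\rangle\big)^2\le C\|d\odot d'\|^2.\tag{3}
$$
Hoeffding's inequality gives $\max_i|v_i(u_0)-1|\to0$. It also gives $\widehat{\mathbb E}\,\overline M_{ij}\to0$ and $\widehat{\mathbb E}\,\overline M_{ij}\overline M_{ik}\to\alpha(1-\alpha)\mathbf 1_{j=k}$, uniformly in $j,k$. For unit $u$ we have $(1-\alpha)(1-v_i(u))=\sum_k\overline M_{ik}u_k^2$. Averaging this against $1$ and against $\overline M_{ij}$ shows that, uniformly in unit $u$,
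$$
\widehat{\mathbb E}v_i(u)=1+o(1),\qquad \|u\|_\infty^2\le C\,\widehat{\mathbb E}|v_i(u)-1|+o(1).\tag{4}
$$

The function $f$ is nonnegative and lower semicontinuous on $\mathbb R\times[0,\infty)\times[0,\infty]$. By Proposition 2, every sequence $(u_n,\varepsilon_n)$ therefore has a subsequence along which
$$
\begin{gathered}
(\langle u_n,u_0\rangle,\mu_n(u_n))\to(a,\operatorname{Law}(T,V))\in\mathcal F,\qquad\varepsilon_n\to\varepsilon,\\
\liminf L_n(u_n,\varepsilon_n)\ge\mathbb Ef(T,V,\varepsilon).
\end{gathered}\tag{5}
$$
We extend $L_n(u,\varepsilon)$ to non-unit $u$ by the same formula. It is then invariant under $(u,\varepsilon)\mapsto(cu,c^2\varepsilon)$ for $c>0$.

Let $f^\circ(t,v,\varepsilon)=\ell(t/\sqrt{v+\varepsilon})$ denote the probit version of $f$. Let $\ell_K$ equal $\ell$ on $[-K,\infty)$, continued by its tangent line to the left. We need four lemmas. The first is proved in Appendix A and the others in Appendix B.

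**Lemma 2.** Let $(a,\operatorname{Law}(T,V))\in\mathcal F$, with $b$ as in Definition 2.

(a) For $r>0$, $\mathbb E\ell(rT)\ge B(ra,rb)$. Equality forces $V\equiv1$ and $a^2+b^2=1$.

(b) For $\varepsilon\in[0,\infty]$, $\mathbb Ef^\circ(T,V,\varepsilon)\ge P(1)$. Equality forces $V\equiv1$, $(1+\varepsilon)^{-1/2}=N\wedge1$, and $a=a_1/(N\wedge1)$.

**Lemma 3.** Let $g_1,\dots,g_n$ be independent, nonnegative, continuous random functions on a compact subset of a Euclidean space, with $\sup_{i,\vartheta}\mathbb Ee^{cg_i(\vartheta)}\le2$. For each $k$, with high probability every minimizer $\widehat\vartheta$ of $\sum_i g_i$ satisfies $\widehat{\mathbb E}g_i(\widehat\vartheta)^k\le C(c,k)$.

**Lemma 4.**

(a) Let $g$ be $\ell_K$ or $\rho(-\,\cdot)$, and let $D$ be admissible for $(a,b)$. Then
$$
\min_{\|w\|^2\le a^2+b^2}\widehat{\mathbb E}g(t_i(w))\le\mathbb Eg(\kappa(aS+bH+D))+o_P(1).
$$

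(b) For $r>0$, $\min_{\|w\|\le r}P_n(w)\to P(r)$. Every near-minimizer satisfies $\|w\|\to r\wedge N$ and $\|w\|_\infty\to0$.

(c) If $N>1$, then $\|\nabla P_n\|$ is asymptotically bounded away from zero on the unit ball.

**Lemma 5.** In the logistic model, let $\Delta=f-f^\circ$. The following hold on $\mathbb R\times[\frac12,2]\times[0,1]$.

(a) We have $t_--C\le f\le C(1+t_-^2)$. All derivatives of $f$ and $f^\circ$ of order at most three are bounded by $C(1+t_-)^C$.

(b) We have $\Delta=\Delta_\varepsilon=0$ at $\varepsilon=0$, and $t\mapsto\Phi(t)\Delta_{\varepsilon\varepsilon}(t,1,0)$ is odd.

### 3.2 Proof of Theorem 1

Throughout, $\delta\ge1$ and the constants $c,C$ depend only on $\alpha$. We choose a small $\omega=\omega(\alpha,\eta)$ first and a large $\delta_0$ second.

**Step 1: Localization.** The law of large numbers gives $L_n(\theta_0)\to\mathbb Ef(\kappa S,1,\varepsilon_0)$. Every limit (5) of near-minimizers thus satisfies
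$$
\mathbb Ef(T,V,\varepsilon)\le\mathbb Ef(\kappa S,1,\varepsilon_0).\tag{6}
$$
We claim that as $\delta\to\infty$, uniformly in $R$ and over such limits, $\varepsilon$ approaches $\varepsilon_0$ in the compact space $[0,\infty]$. We also claim that $a\to1$ uniformly over $\varepsilon_0\le1$.

To see this, take any sequence with $\delta\to\infty$ and pass to a limit of all parameters and joint laws. Inequality (6) persists, now with $D=0$ and $\varepsilon_0\in[0,\infty]$. Represent $(S,H)$ as $(YZ,YZ')$, where $Z,Z'$ are independent standard normals and $\mathbb P(Y=1\mid Z,Z',V)=F(\kappa Z,1,\varepsilon_0)$.

The right side of (6) is the conditional entropy of $Y$, and the left side is a cross-entropy. Gibbs' inequality gives
$$
F(\kappa(aZ+\Gamma Z'),V,\varepsilon)=F(\kappa Z,1,\varepsilon_0)\quad\text{almost surely}.
$$
If $\varepsilon_0=\infty$, this forces $\varepsilon=\infty$, since $\mathbb E(aZ+\Gamma Z')^2=1$. Otherwise it forces $\varepsilon<\infty$ and $\Gamma=0$, because the right side depends on $Z$ alone. Then $V=1$, $a=1$ and $\varepsilon=\varepsilon_0$. This proves the claim.

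If $\varepsilon_0>\omega/2$, then $R$ is bounded in terms of $\omega$. For large $\delta_0$, all near-minimizers have norm within $\eta/2$ of $R$, so the infimum is attained. By (2), $R/R_\star$ is as small as we please. The theorem follows in this case.

Assume from now on that $\varepsilon_0\le\omega/2$, and let
$$
\mathcal N=\{(u,\varepsilon):\|u\|=1,\ \|u-u_0\|\le\omega,\ 0\le\varepsilon\le\omega\}.
$$
Since $\sqrt{v_i}$ is $C$-Lipschitz, we have $|v_i(u)-1|\le C\omega\le\frac12$ on $\mathcal N$ for all $i$. Hence $L_n$ is continuous there. By the claim, $\min_{\mathcal N}L_n=\inf_\theta L_n$, and every minimizer $(\widehat u,\widehat\varepsilon)$ has $\|\widehat u-u_0\|<\omega$ and $\widehat\varepsilon<\omega$.

The MLEs are exactly the minimizers with $\widehat\varepsilon>0$. Fix any minimizer. By scale invariance, it satisfies
$$
\nabla_uL_n=0,\qquad \lambda:=\partial_\varepsilon L_n\ge0,\qquad\lambda\widehat\varepsilon=0.\tag{7}
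$$

**Step 2: Moments and curvature.** Apply Lemma 3 on $\mathcal N$, with $v_i$ clipped to $[\frac12,2]$. The clipping has no effect with high probability. By Lemma 5(a), $\widehat{\mathbb E}\,t_i(\widehat u)_-^k\le C_k$ for every $k$. The same bounds hold at $u_0$.

Let $g$ be a first or second derivative of $f$ or $\Delta$. Since $\widehat{\mathbb E}\,t_i(\widehat u-u_0)^2\le C\omega^2$, the mean value theorem and Cauchy–Schwarz give
$$
\widehat{\mathbb E}\big|g(t_i(\widehat u),v_i(\widehat u),\varepsilon)-g(t_i(u_0),1,0)\big|\le C\omega\qquad(0\le\varepsilon\le\omega).\tag{8}
$$

Next we show that, for large $\delta$,
$$
\nabla^2P_n(w)\succeq cI\quad\text{for all }\|w\|\le1.\tag{9}
$$
The Paley–Zygmund inequality gives $\mathbb P(|t_i(d)|\ge c_1)\ge3c_2$ for every unit $d$. These events form a class of VC dimension $O(p)$. So for large $\delta$, with high probability, every unit $d$ has at least $2c_2n$ indices with $|t_i(d)|\ge c_1$. On the other hand, $\|Aw\|\le C\sqrt n$ implies that at most $c_2n$ indices have $|t_i(w)|>C/\sqrt{c_2}$. Since $\ell''$ is positive and continuous, (9) follows.

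**Step 3: Reduction to the probit fit.** Set $w=\widehat u/\sqrt{1+\widehat\varepsilon}$. We claim that
$$
\big\|\nabla P_n(w)+2\lambda(1+\widehat\varepsilon)w\big\|\le C\omega\widehat\varepsilon+C\omega^{1/3}\|\widehat u\|_4.\tag{10}
$$
Regard $f_t$ and $f_v$, evaluated at $(t_i(\widehat u),v_i(\widehat u),\widehat\varepsilon)$, as vectors in $\mathbb R^n$. The first equation in (7) reads
$$
\frac1nA^\top f_t+2(\widehat{\mathbb E}f_v)\,\widehat u-\frac2{1-\alpha}\,\nu\odot\widehat u=0,\qquad\nu=\frac1n\overline M^\top f_v.
$$
We treat the three terms in turn.

*First term.* By Lemma 5, the $i$th coordinate of $f_t$ differs from $\ell'(t_i(w))/\sqrt{1+\widehat\varepsilon}$ by at most
$$
C\big(\widehat\varepsilon^{\,2}+|v_i-1|\big)\big(1+t_i(\widehat u)_-\big)^C.
$$
By (3), $\widehat{\mathbb E}|v_i-1|^3\le C\|\widehat u\|_4^4$. Hölder's inequality shows that the first term is within $C\widehat\varepsilon^{\,2}+C\|\widehat u\|_4^{4/3}$ of $\nabla P_n(w)/\sqrt{1+\widehat\varepsilon}$. This error fits (10), because $\widehat\varepsilon\le\omega$ and $\|\widehat u\|_4\le2\omega$.

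*Second term.* Since $f^\circ_v=f^\circ_\varepsilon$, we have $\widehat{\mathbb E}f_v-\lambda=\widehat{\mathbb E}(\Delta_v-\Delta_\varepsilon)$. Lemma 5 and (8) give
$$
|\widehat{\mathbb E}\Delta_v|\le C\widehat\varepsilon^{\,2},\qquad \widehat{\mathbb E}\Delta_\varepsilon=\widehat\varepsilon\,\big(\mathbb E\Delta_{\varepsilon\varepsilon}(\kappa S,1,0)+O(\omega)\big).
$$
The density of $S$ is $2\phi(s)(\Phi(\kappa s)+O(\varepsilon_0))$. The oddness in Lemma 5(b) therefore makes the last expectation $O(\varepsilon_0)$. Thus $|\widehat{\mathbb E}f_v-\lambda|\le C\omega\widehat\varepsilon$.

*Third term.* We have $\|\nu\|\le C$. By (8), uniformly in $j$,
$$
\nu_j=\widehat{\mathbb E}\,\overline M_{ij}f_v(t_i(u_0),1,0)+O(\omega),\qquad f_v(t,1,0)=th(t)/2.
$$
The summands are independent and sub-exponential. Their mean is $O(\|u_0\|_\infty)$, because flipping $m_{ij}$ leaves $y_i$ unchanged and moves $t_i(u_0)$ by at most $C|x_{ij}|\|u_0\|_\infty$. Bernstein's inequality and a union bound give $\|\nu\|_\infty\le C\omega$. Hence
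$$
\|\nu\odot\widehat u\|\le\|\nu\|_4\|\widehat u\|_4\le C\sqrt\omega\,\|\widehat u\|_4,
$$
which completes the proof of (10).

**Step 4: Conclusion.** Let $w^*$ minimize $P_n$ on the unit ball, so that $\langle\nabla P_n(w^*),w-w^*\rangle\ge0$. We also have $\lambda\langle w,w-w^*\rangle\ge0$, since $\lambda>0$ implies $\|w\|=1$. Thus (9) gives
$$
c\|w-w^*\|^2\le\big\langle\nabla P_n(w)+2\lambda(1+\widehat\varepsilon)w,\ w-w^*\big\rangle.
$$
By Lemma 4(b), $\|\widehat u\|_4\le2\|w-w^*\|+o(1)$. For small $\omega$, the last term of (10) can therefore be absorbed, leaving
$$
\|w-w^*\|\le C\omega\widehat\varepsilon+o(1),\qquad \big|(1+\widehat\varepsilon)^{-1/2}-N\wedge1\big|\le C\omega\widehat\varepsilon+o(1).\tag{11}
$$
Let $\varepsilon_\star=\tau^2/((1-\alpha)R_\star^2)$. By Lemma 1(c), the ratio $(1-N^2)/(\varepsilon_0-\varepsilon_\star)$ is arbitrarily close to one when $\omega$ and $1/\delta_0$ are small.

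If $R<R_\star$, then $N<1$, and (11) gives $\widehat\varepsilon=(1+O(\omega))(1-N^2)>0$. So the MLE exists, and the ratio of $\|\widehat\theta\|^{-2}$ to $R^{-2}-R_\star^{-2}$ is arbitrarily close to one. This proves part (b).

If $R>R_\star$, then $N>1$, and (11) gives $\widehat\varepsilon\to0$ and $\|\widehat u\|_4\to0$. Suppose $\widehat\varepsilon>0$ along a subsequence. Then $\lambda=0$, and (10) gives $\nabla P_n(w)\to0$, contradicting Lemma 4(c). This proves part (a). ∎

### 3.3 Proof of Theorem 2

Here $f=f^\circ$.

**Step 1: The optimal value and part (b).** Let $w^*$ minimize $P_n$ on the unit ball. Put $r=N\wedge1$ and $u=w^*/\|w^*\|$. By Lemmas 2(a) and 4(b), along a subsequence $\mu_n(u)\to\operatorname{Law}(T,1)$ and $P_n(w^*)\to P(1)=\mathbb E\ell(rT)$.

Convergence of these means makes the $t_i(u)_-^2$ uniformly integrable under $\widehat{\mathbb E}$. For each fixed $\varepsilon>r^{-2}-1$, it follows that $L_n(u,\varepsilon)\to\mathbb E\ell(T/\sqrt{1+\varepsilon})$. Letting $\varepsilon\downarrow r^{-2}-1$ gives $\inf L_n\le P(1)+o(1)$.

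By (5) and Lemma 2(b), we conclude that $\inf L_n\to P(1)$. Moreover, every limit of near-minimizers has $V\equiv1$, $(1+\varepsilon)^{-1/2}=r$ and $a=a_1/r$. If $N<1$, the near-minimizers are bounded in $\theta$, and part (b) follows.

**Step 2: Stationarity when $N>1$.** Suppose that an MLE $(u,\varepsilon)$ exists along a subsequence. Step 1 and (4) give $\varepsilon\to0$ and $\|u\|_\infty\to0$, and we may assume $\mu_n(u)\to\operatorname{Law}(T,1)$. Define
$$
\sigma_i=\sqrt{v_i+\varepsilon},\qquad W_i=t_i/\sigma_i,\qquad q_i=h(W_i)/\sigma_i,\qquad k_i=W_ih(W_i)/\sigma_i^2.
$$
Since $\widehat{\mathbb E}\ell(W_i)\to\mathbb E\ell(T)$, the $(W_i)_-^2$ are uniformly integrable. So are the $(t_i)_-^2$, because $\sigma_i\le C$. Hence $u$ nearly minimizes $P_n$ on the unit ball.

The gradient of $P_n$ is bounded and $C$-Lipschitz on that ball. Its tangential part at $u$ must therefore tend to zero, and
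$$
\nabla P_n(u)+\lambda u\to0,\qquad\lambda:=\mathbb E[Th(T)]\ge0.\tag{12}
$$
Lemma 4(c) gives $\lambda>0$. Stationarity of $L_n$ in $\varepsilon$ and $u$ gives
$$
\widehat{\mathbb E}k_i=0,\qquad \frac1nA^\top q=\frac1{1-\alpha}\widehat{\mathbb E}\big[k_i(1-m_i)\odot u\big].\tag{13}
$$
To contradict the first identity, we must control the few rows in which $\sigma_i$ may be very small.

**Step 3: Exceptional rows.** Choose $e_n\to0$ so slowly that $\|u\|_\infty\le e_n^3$ and the set
$$
E=\{i:|\sigma_i-1|>e_n^2\ \text{ or }\ |t_i|>1/e_n\}
$$
has $o(n)$ elements. Uniform integrability gives
$$
\frac1n\sum_{i\notin E}k_i\to\lambda,\qquad \|q_{E^c}-h(Au)\|=o(\sqrt n).
$$
By (12), $n^{-1}A^\top q_{E^c}=\lambda u+o(1)$.

Off $E$ we have $|k_i|\le Ce_n^{-2}$, so $n^{-1}\|(\overline M^\top k_{E^c})\odot u\|\le Ce_n$. These rows thus also contribute $\lambda u+o(1)$ to the right side of (13).

Since $h(t)\ge t_-$, we have $k_i\ge-q_i^2$. Together with $\widehat{\mathbb E}k_i=0$, this gives $\widehat{\mathbb E}|k_i|\le2\|q\|^2/n$. The contribution of $E$ to the right side of (13) has norm at most
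$$
\frac Cn\sum_{i\in E}|k_i|\sigma_i\le C\big(\widehat{\mathbb E}|k_i|\big)^{1/2}\Big(\frac1n\sum_{i\in E}|W_i|h(W_i)\Big)^{1/2}=o\big(\|q\|/\sqrt n\big).
$$
As $\|q_{E^c}\|=O(\sqrt n)$, subtracting gives $\|A^\top q_E\|=o(n+\sqrt n\,\|q_E\|)$.

Up to row signs, $A$ has i.i.d. centered sub-Gaussian entries. By the restricted isometry property (Vershynin, 2018, §10.5), with high probability $\|A^\top d\|\ge c\sqrt n\|d\|$ for all $d$ with at most $cn$ nonzero entries. Therefore $\|q_E\|=o(\sqrt n)$, and
$$
0=\widehat{\mathbb E}k_i\ge\lambda-\|q_E\|^2/n-o(1)\to\lambda>0.
$$
This contradiction proves part (a). ∎

### 3.4 Proof of Proposition 2

We use the following form of the theorem of Gordon (1985). Let $X_{j,q}$ and $Y_{j,q}$ be finite centered Gaussian arrays. Suppose their covariances agree when $j=j'$, and $\mathbb E(X_{j,q}-X_{j',q'})^2\le\mathbb E(Y_{j,q}-Y_{j',q'})^2$ when $j\ne j'$. Then, for any constants $c_{j,q}$, the variable $\min_j\max_q(X_{j,q}+c_{j,q})$ stochastically dominates its counterpart for $Y$. Continuous processes on compact index sets follow by approximation.

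**Step 1: Decoupling the labels.** Write $u=au_0+w$ with $w\perp u_0$. Set
$$
\Gamma_i(u)=\frac{\|m_i\odot w\|}{\sqrt\alpha},\qquad e_i=\frac{m_i\odot u_0}{\|m_i\odot u_0\|},\qquad S_i=y_i\langle z_i,e_i\rangle.
$$
Given $M$, the $S_i$ are independent, and their laws converge to that of $S$ uniformly in total variation. The label depends on $z_i$ only through $\langle z_i,e_i\rangle$. We may therefore write
$$
y_iz_i=m_i\odot G_i+(S_i-\langle G_i,e_i\rangle)e_i,
$$
where the $G_i$ are the rows of a standard Gaussian matrix $\mathbf G$ independent of $M$ and the $S_i$. By (3), $\widehat{\mathbb E}\langle e_i,w\rangle^2\le C\|u_0\|_\infty^2$. Hence, uniformly in $u$,
$$
\widehat{\mathbb E}\big|t_i(u)-\kappa(aS_i+s_i(u))\big|\to0,\qquad s(u):=(M\odot\mathbf G)w/\sqrt\alpha.
$$

Fix $\eta>0$. Let $\mathcal B(u)$ be the set of $s\in\mathbb R^n$ with $\|s\|\le C\sqrt n$ for which $a$, paired with the empirical law of $(\kappa(aS_i+s_i),v_i(u))$, is at distance at least $\eta$ from $\mathcal F$.

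With high probability $\|M\odot\mathbf G\|\le C\sqrt n$, and all the empirical laws involved are $C$-Lipschitz in $u$. It therefore suffices to show that $s(u)\notin\mathcal B(u)$ for all $u$ in a $c\eta$-net $\mathcal U$ of the sphere, where $\log|\mathcal U|=O(n)$.

Let $\mathcal Q=\{q:\|q\|\le\sqrt n,\ \|q\|_\infty\le K\}$. We will show that for some $K$, with high probability,
$$
\min_{u\in\mathcal U,\ s\in\mathcal B(u)}\ \max_{q\in\mathcal Q}\ \langle q,s(u)-s\rangle>0.\tag{14}
$$

**Step 2: A comparison for masked matrices.** Let $\pi$ round each coordinate toward zero to a multiple of $p^{-1/4}$. On the unit ball, $\pi(w)$ has at most $\sqrt p$ nonzero entries, so $\pi$ takes $e^{o(n)}$ values.

Condition on $M$ and the $S_i$. With fresh independent standard Gaussians $\gamma,\gamma_{\pi(w)},\gamma'_u,H_i$ and $g\sim\mathsf N(0,I_p)$, define
$$
\begin{aligned}
X_{u,q}&=\langle q,s(u)\rangle+\sqrt{n+C_1Kn(1+p^{-1/4})}\;\gamma,\\
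Y_{u,q}&=\sum_iq_i\Gamma_i(u)H_i+\sqrt n\,\langle g,u\rangle+\sqrt{C_1Kn}\,\big(\gamma_{\pi(w)}+p^{-1/8}\gamma'_u\big).
\end{aligned}
$$
The covariances agree when $u=u'$. When $u\ne u'$, the mean squared increment of $X$ exceeds that of the first sum in $Y$ by
$$
\begin{aligned}
\frac2\alpha\sum_iq_iq_i'\big(\|m_i\odot w\|\|m_i\odot w'\|-\langle m_i\odot w,w'\rangle\big)
&\le\frac1\alpha\sum_i|q_iq_i'|\,\|m_i\odot(w-w')\|^2\\
&\le n\|u-u'\|^2+CKn\|w-w'\|_\infty.
\end{aligned}
$$
The last step uses (3) and $\|q\odot q'\|\le K\sqrt n$. Since
$$
\|w-w'\|_\infty\le2\cdot\mathbf 1\{\pi(w)\ne\pi(w')\}+2p^{-1/4},
$$
the other terms of $Y$ cover this excess when $C_1$ is large. Gordon's theorem thus applies, with $j=(u,s)$.

The terms involving $\gamma$, $\gamma_{\pi(w)}$ and $\gamma'_u$ are uniformly $o_P(n)$ by the Gaussian maximal inequality. So (14) follows if, for some $K$ and with high probability,
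$$
\max_{q\in\mathcal Q}\sum_iq_i\big(\Gamma_i(u)H_i-s_i\big)+\sqrt n\,\langle g,u\rangle\ge\frac nK\qquad\text{for all unit }u\text{ and }s\in\mathcal B(u).\tag{15}
$$

**Step 3: The auxiliary problem.** Put $\bar g=g/\sqrt p$ and $b=|\langle\bar g,u\rangle|$. With high probability, the following hold uniformly in $u$.

(i) *The empirical law of $(S_i,H_i,v_i(u))$ is within $o(1)$ of the product of $\operatorname{Law}(S,H)$ and the empirical law of $v_i(u)$.* For fixed $u$ and a fixed bounded Lipschitz test function, Hoeffding's inequality gives an exponentially small failure probability. By (3), $\pi(u)=\pi(u')$ implies $\widehat{\mathbb E}|v_i(u)-v_i(u')|=o(1)$. A union bound over $e^{o(n)}$ representatives therefore suffices.

(ii) *For all but $o(n)$ indices, up to $o(1)$ errors,*
$$
\alpha(a^2+\Gamma_i^2)+(1-\alpha)v_i=1,\qquad\Gamma_i\ge b,\qquad v_i\ge a^2+b^2.
$$
Indeed, $u_0$ and $\bar g$ are asymptotically orthonormal and have vanishing $\ell_\infty$ norms. By (3), for most rows their inner products with $u_0,\bar g,u,w$ split between observed and missing coordinates in proportions $\alpha$ and $1-\alpha$. Expanding $\|m_i\odot u\|^2$ gives the identity. Cauchy–Schwarz for $w$ and $\bar g$ on the observed coordinates gives the first inequality. Bessel's inequality for $u$ against $u_0,\bar g$ on the missing coordinates gives the second.

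Suppose that no $K$ works in (15). Then there are $K,n\to\infty$, realizations satisfying (4), (i) and (ii), and pairs $(u,s)$ with $s\in\mathcal B(u)$, such that $d_i=s_i-\Gamma_iH_i$ obeys
$$
\max_{q\in\mathcal Q}\widehat{\mathbb E}\,q_id_i\le b\sqrt{p/n}+1/K.
$$
Taking $q_i=\operatorname{sign}d_i$ shows that the $d_i$ are tight. Pass to a subsequence along which $a$, $b$ and the empirical law of $(S_i,H_i,\Gamma_i,v_i,d_i)$ converge. Call the limit $(S,H,\Gamma,V,D)$.

Let $\psi$ be bounded and continuous, with $x\psi(x)\ge0$ and $\mathbb E\psi(D)^2<1$. Then $q_i=\psi(d_i)$ eventually defines an element of $\mathcal Q$, so $\mathbb E[D\psi(D)]\le b/\sqrt\delta$. Rescaled truncations of the identity give $\mathbb ED^2\le b^2/\delta$.

By (4), (i) and (ii), the limiting pair lies in $\mathcal F$. This contradicts $s\in\mathcal B(u)$. ∎

## 4 Discussion

Missing covariates cap the slope that the model can express, and high-dimensional overfitting pushes the fitted slope against this cap. Beyond the threshold, procedures initialized at the unpenalized MLE are undefined, regardless of computational resources. This gives a further reason to regularize, alongside those found by Verchand and Montanari (2024).

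Our logistic result is incomplete in two respects. The constant $\delta_0$ is not explicit, and we do not determine the phase diagram below it. Proposition 1 shows that a different criterion is needed in part of that region. The critical case $N=1$ and correlated covariates are also left open.

## A Properties of the asymptotic loss

### A.1 Proof of Lemma 1

**Part (a).** The objective is continuous and strictly convex in $D\in L^2$, so there is a unique optimal $D$. Since $\ell$ is strictly decreasing, it satisfies $D\ge0$ and $\mathbb ED^2=b^2/\delta$. Writing $D=bD_0$ shows that $B$ is continuous. The constraint is jointly convex in $(b,D)$, so $B$ is convex.

Suppose that equality holds in the midpoint inequality for $(a,b)$ and $(a',b')$. The averaged optimizer must exhaust its budget, so $D=bD_0$ and $D'=b'D_0$ for a common $D_0\ge0$. Strict convexity of $\ell$ then gives
$$
(a-a')S+(b-b')(H+D_0)=0.
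$$
If $b\ne b'$, this makes $D_0$ negative with positive probability. Hence $b=b'$, and then $a=a'$.

Strict convexity gives the assertion about the norm. Finally, let $|a|\le r$ and follow the path $(a\sqrt{1-b^2/r^2},b)$ with $D=b/\sqrt\delta$. The objective has derivative $-\kappa\,\mathbb Eh(\kappa aS)/\sqrt\delta<0$ at $b=0$. So $b_r>0$.

**Part (b).** The variable $D=\chi h(U)/\kappa$ is admissible. Gaussian integration by parts and (1) give
$$
\mathbb E[Hh(U)]=-\frac{\kappa b}{\delta\chi}=-\sqrt{\mathbb Eh(U)^2/\delta}.
$$
By Cauchy–Schwarz, every competitor $U'=\kappa(a'S+b'H+D')$ satisfies $\mathbb E[h(U)U']\le0$, with equality for $U'=U$. Convexity now gives $\mathbb E\ell(U')\ge\mathbb E\ell(U)$.

**Part (c).** Use the variables $\bar a=\kappa a$, $\beta=\kappa^2b^2$ and $\zeta=1/\delta$. Define
$$
G_0=\mathbb E[Sh(U)],\qquad G_1=\mathbb E\frac{\ell''(U)}{1+\chi\ell''(U)},\qquad G_2=\mathbb Eh(U)^2.
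$$
System (1) becomes
$$
G_0=0,\qquad\chi G_1=\zeta,\qquad\beta G_1=\chi G_2.
$$
The $G_j$ are $C^1$ in $(\bar a,\beta,\chi,\varepsilon_0)$ up to the boundary of $\{\beta,\chi,\varepsilon_0\ge0\}$. Indeed, the integrands have polynomially bounded derivatives, and $\partial_\beta$ acts as half the second derivative in $\kappa(aS+bH)$. Extend them to $C^1$ functions near $(\kappa,0,0,0)$.

At that point $S$ has density $2\phi(s)\Phi(\kappa s)$. So $G_0=0$ by oddness, and $G_1=G_2=I_\alpha$. Put $J=\mathbb E[S^2\ell''(\kappa S)]$. Using $hh'+h''/2=-(th'+h)/2$, we find
$$
\partial_{\bar a}G_0=-J,\qquad(\partial_\chi+\partial_\beta)G_0=\mathbb E\big[S\,(hh'+h''/2)(\kappa S)\big]=\kappa J/2.
$$
To first order in $\varepsilon_0$, we have $F(\kappa s,1,\varepsilon_0)=\Phi(\kappa s/\sqrt{1+\varepsilon_0})$. For the latter link, $G_0$ vanishes at $\bar a=\kappa/\sqrt{1+\varepsilon_0}$ and $\beta=\chi=0$. Hence $\partial_{\varepsilon_0}G_0=-\kappa J/2$.

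The Jacobian of the system in $(\bar a,\beta,\chi)$ is invertible. The implicit function theorem gives a $C^1$ solution, with $\beta,\chi>0$ when $\zeta>0$. At the origin its differentials are
$$
d\chi=d\beta=d\zeta/I_\alpha,\qquad d\bar a=\tfrac\kappa2\,(d\zeta/I_\alpha-d\varepsilon_0).
$$
By part (b), $N^2=(\bar a^2+\beta)/\kappa^2$. The expansion follows from $1+\kappa^{-2}=1/\alpha$. ∎

### A.2 Proof of Lemma 2

Let $\psi$ be a bounded positive function of $V$, and put
$$
a'=a\,\mathbb E\psi,\qquad b'=b\sqrt{\mathbb E\psi^2},\qquad b''=\mathbb E[\psi\Gamma].
$$
We first show that
$$
b''\ge b'\ \Longrightarrow\ \mathbb E\ell(\psi T)\ge B(a',b'),\quad\text{with strict inequality if }b''>b'.\tag{16}
$$
Jensen's inequality given $(S,H)$ yields $\mathbb E\ell(\psi T)\ge\mathbb E\ell(\kappa(a'S+b''H+D'))$, where $D'=\mathbb E[\psi D\mid S,H]$. Conditional Cauchy–Schwarz gives $\mathbb ED'^2\le b'^2/\delta$.

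Now write $b''H=b'H_1+cH_2$, where $H_1,H_2$ are standard normals independent of each other and of $S$. Apply Jensen's inequality given $(S,H_1)$. The variable $D''=\mathbb E[D'\mid S,H_1]$ is admissible, which gives the lower bound $B(a',b')$.

If equality holds, $D''$ is optimal and exhausts its budget, so $D'=D''$. Strict convexity then forces $c=0$. This proves (16).

**Part (a).** Take $\psi\equiv r$ and use $\Gamma\ge b$. Equality forces $\Gamma\equiv b$, hence $V\equiv1$ and $a^2+b^2=1$.

**Part (b).** If $\varepsilon=\infty$, the left side is $\log2>P(1)$. If $a=b=0$, then $T$ is symmetric given $V$, and the left side is at least $\log2$.

Otherwise take $\psi=(V+\varepsilon)^{-1/2}$. Since $V\ge a^2+b^2$, we have $a'^2+b'^2\le1$. We claim that $\Gamma^2V\ge b^2$. This is clear if $V\ge1$. If $V<1$, then $\Gamma^2>1-a^2$, so
$$
\Gamma^2V\ge(1-a^2)(a^2+b^2)=b^2+a^2(1-a^2-b^2)\ge b^2.
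$$
It follows that $\Gamma^2(V+\varepsilon)\ge b^2(1+\varepsilon)$. Also $\mathbb E\psi^2\ge1/(1+\varepsilon)$ by Jensen's inequality. Therefore
$$
b''\ge b\sqrt{1+\varepsilon}\;\mathbb E\psi^2\ge b',
$$
and (16) gives the lower bound $P(1)$.

In the case of equality, $(a',b')=(a_1,b_1)$ and $b''=b'>0$. The last use of Jensen's inequality is then tight, so $V\equiv1$. Hence $\Gamma=b$ and $a^2+b^2=1$, and the remaining assertions follow from Lemma 1(a). ∎

## B Auxiliary lemmas

### B.1 Proof of Lemma 3

For $I\subset\{1,\dots,n\}$, let $\vartheta^I$ minimize $\sum_{i\notin I}g_i$. Comparing the two optimality inequalities gives
$$
\sum_{i\in I}g_i(\widehat\vartheta)\le\sum_{i\in I}g_i(\vartheta^I).
$$
By independence, $\mathbb E\sup_{\widehat\vartheta}\prod_{i\in I}e^{cg_i(\widehat\vartheta)}\le2^{|I|}$.

Let $C_0=2\sup_{x\ge0}x^ke^{-cx}$, and expand the $m$th power of $\widehat{\mathbb E}g_i(\widehat\vartheta)^k$. Terms with distinct indices contribute at most $C_0^m$ in expectation, and the others contribute $O_m(1/n)$. By Markov's inequality, the probability that some minimizer has $\widehat{\mathbb E}g_i^k>2C_0$ is at most $2^{-m}+o(1)$. Since $m$ is arbitrary, the lemma follows. ∎

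### B.2 Proof of Lemma 4

**Part (a).** First replace $(z_i,x_i-z_i)\in\mathbb R^{2p}$ by a Gaussian vector with the same covariance. For $d\perp u_0$ we then have $t_i(au_0+d)=\kappa(aS_i+\langle G_i,d\rangle)$, where the $S_i$ are i.i.d. copies of $S$ and the $G_i$ are independent standard Gaussian vectors.

Minimize over $\|d\|\le b$, writing $g$ through its conjugate $g^*$, which is continuous on a compact interval. For convex–concave problems on compact convex sets, the convex Gaussian min-max theorem (Thrampoulidis et al., 2015) bounds the upper tail of the value by twice the upper tail of an auxiliary value. Here that value is
$$
\min_{\|d\|\le b}\max_q\ \widehat{\mathbb E}\big[\kappa q_i(aS_i+\|d\|H_i)-g^*(q_i)\big]-\frac\kappa n\|q\|\langle\gamma,d\rangle,
$$
with $\gamma$ standard Gaussian on $u_0^\perp$.

Take $d=b\gamma/\|\gamma\|$. Rescale $D_i=D(S_i,H_i)$ by a factor $1+o_P(1)$ so that $\|(D_i)_i\|\le b\|\gamma\|$. By Cauchy–Schwarz, the auxiliary value is at most $\widehat{\mathbb E}g(\kappa(aS_i+bH_i+D_i))$. This proves the Gaussian case.

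By rotation invariance, the least-norm minimizer has $\|d\|_\infty\le p^{-1/3}$ with high probability. The Gaussian bound therefore holds under an additional constraint $\|w\|_\infty\le\zeta_p$, for a deterministic $\zeta_p\to0$.

To return to the masked design we use Montanari and Saeed (2022, Theorem 2). That result assumes i.i.d. sub-Gaussian feature vectors, a nonnegative Lipschitz loss, and binary labels with a Lipschitz link. The constraint set must be compact. Together with the true parameter, it must lie in a bounded symmetric convex set along which projections are uniformly asymptotically Gaussian. The conclusion is that the minimum empirical risk has asymptotically the same law as for Gaussian features of equal covariance.

We apply it to the features $(z_i,x_i-z_i)$, the true parameter $(\theta_0,\theta_0)$, and the candidates $(w,0)$. All these parameters have bounded $\ell_2$ norm and vanishing $\ell_\infty$ norm, so the Lindeberg central limit theorem verifies the hypothesis.

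**Part (b).** Let $w_K$ minimize $\widehat{\mathbb E}\ell_K(t_i(w))$ over $\|w\|\le r$. Uniformly in $K\ge1$, we have $ct_-\le\ell_K(t)\le C(1+t^2)$. Lemma 3 thus gives $\widehat{\mathbb E}\,t_i(w_K)_-^4\le C$. Since $0\le\ell-\ell_K\le t_-^4/K^2$, part (a) yields
$$
P_n(w_K)\le P(r)+C/K^2+o_P(1).
$$
Letting $K\to\infty$ proves the upper bound.

Now take near-minimizers with $\|w\|\to r'$. We have $r'>0$ because $P(r)<\log2$. Apply Proposition 2 to $w/\|w\|$. Fatou's lemma and Lemma 2(a) give
$$
P(r)\ge\liminf P_n(w)\ge\mathbb E\ell(r'T)\ge B(r'a,r'b)\ge P(r).
$$
Equality holds throughout. Hence $V\equiv1$, $a^2+b^2=1$ and $r'=r\wedge N$. Finally, (4) gives $\|w\|_\infty\to0$.

**Part (c).** If $N>1$, then $P(2)<P(1)$. For $\|w\|\le1$, convexity gives $3\|\nabla P_n(w)\|\ge P(1)-P(2)-o(1)$. ∎

### B.3 Proof of Lemma 5

The logistic law is a Gaussian scale mixture (Stefanski, 1991). That is, $\xi/\tau$ has the law of $\sqrt\Omega\,G'$ for some $\Omega>0$ and an independent standard normal $G'$. Here $\mathbb E\Omega=1$ and $\mathbb Ee^{\Omega/2}=\mathbb Ee^{\xi/\tau}<\infty$. Thus
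$$
F(t,v,\varepsilon)=\mathbb E\,\Phi\big(t/\sqrt{v+\varepsilon\Omega}\big).
$$
The bounds on $f$ follow from Chernoff's inequality and from $F\ge\Phi(-\sqrt2\,t_-)$.

Since $(1+|x|)^j\phi(x)\le C_j(1+x_-)^{j+1}\Phi(x)$, every derivative of $F$ of order at most three is bounded by
$$
C(1+t_-)^C\,\mathbb E\big[(1+\Omega)^3\,\Phi(t/\sqrt{v+\varepsilon\Omega})\big].
$$
Apply Hölder's inequality with exponent $s=2+t_-^2$. The expectation is at most $Cs^3F^{1-1/s}$, and $F^{-1/s}\le C$. This proves part (a) for $f$. Taking $\Omega\equiv1$ proves it for $f^\circ$.

At $\varepsilon=0$, we have $\partial_\varepsilon^kF=(\mathbb E\Omega^k)\,\partial_v^k\Phi(t/\sqrt v)$. Hence $\Delta=\Delta_\varepsilon=0$ there, and
$$
\Phi(t)\,\Delta_{\varepsilon\varepsilon}(t,1,0)=-\operatorname{Var}(\Omega)\,\partial_v^2\Phi(t/\sqrt v)\big|_{v=1},
$$
which is odd in $t$. ∎

## C Proof of Proposition 1

Here $S$ is standard normal and $\delta=2$. Replacing $(b,D)$ by $(b+1,D+H_-)$ preserves admissibility and raises the margin by $\kappa H_+$. Thus $B$ has no minimizer, and $N=\infty$.

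**The value at infinity.** Let $U=\kappa(aS+bH+D)$ with $D$ admissible. Cauchy–Schwarz gives $\mathbb E[H_-U]\le0$. Therefore $\mathbb EH_-\le\mathbb E[H_-(1-U)_+]$, and so $\mathbb E(1-U)_+^2\ge1/\pi$. Since $\ell(t)\ge c(1-t)_+^2$, we obtain $P(1)\ge c_0$ for an absolute constant $c_0>0$.

The functions $f$ and $f^\circ$ agree at $\varepsilon=0$. By (5) and Lemma 2(b), $\liminf L_n(\theta_n)\ge c_0$ whenever $\|\theta_n\|\to\infty$.

**A better finite value.** For large $k$, set
$$
m=\mathbb E(H_--k)_+,\qquad e=2km,\qquad D_0=\min\{(e-H)_+,k\}.
$$
Then $e\to0$ as $k\to\infty$. Since $0\le D_0\le\min(H_-,k)+e$, for large $k$ we have
$$
\mathbb ED_0^2\le\tfrac12-2km+2e\,\mathbb EH_-+e^2\le\tfrac12.
$$
Moreover, $H+D_0\ge e-(e-H-k)_+$ and $\mathbb E(e-H-k)_+\le m+e\Phi(e-k)$. With $\beta=\Lambda/e$, it follows that
$$
\mathbb E\rho\big(-\beta(H+D_0)\big)\le\rho(-\Lambda)+\Lambda\Big(\frac1{2k}+\Phi(e-k)\Big).
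$$
Choose $\Lambda$ and then $k$ so that the right side is at most $c_0/2$. The resulting $\beta$ does not depend on $\alpha$.

Jensen's inequality and $\rho''\le1/4$ give
$$
L_n\big(w/\sqrt{1-\alpha}\big)\le\widehat{\mathbb E}\rho(-t_i(w))+\tfrac18\widehat{\mathbb E}v_i(w).
$$
Apply Lemma 4(a) with $a=0$, $b=\beta/\kappa$ and $D=bD_0$, and use (4). This gives
$$
\inf L_n\le\frac{c_0}2+\frac{\beta^2}{8\kappa^2}+o_P(1).
$$
For $\alpha$ close to one, the limit of the right side is below $c_0$. All near-minimizers are then bounded, so the infimum is attained. ∎
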